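\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short proof of a Littlewood--Offord bound]
{A short proof of the Eliseeva--G\"otze--Zaitsev bound in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a weighted sum $\sum_{k=1}^n a_kX_k$ of independent copies of a
non-degenerate random variable. Eliseeva, G\"otze and Zaitsev bounded its
concentration function under a Diophantine condition on the weights,
sharpening an inequality of Vershynin. We give a short elementary proof of
their theorem, under the same hypotheses and with an explicit constant. A
trigonometric inequality for pairs of points and one application of Jensen's
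inequality replace the decomposition of the distribution into layers and the
auxiliary infinitely divisible laws.
\end{abstract}

\keywords{Littlewood--Offord problem, concentration functions, least common
denominator, Jensen's inequality}

\subjclass[2020]{Primary 60E15; secondary 60G50}

\maketitle

\section{Introduction}

Consider independent copies $X_1,X_2,\ldots$ of a real random variable $X$
with distribution $F$. For a non-zero vector
$a=(a_1,\ldots,a_n)\in\mathbf R^n$, write $F_a$ for the distribution of
$S_a=\sum_{k=1}^n a_kX_k$. The Littlewood--Offord problem asks how the
arithmetic properties of $a$ limit the size of the concentration function
$$
Q(F_a,\lambda)=\sup_{x\in\mathbf R}\mathbf P\{x\le S_a\le x+\lambda\},
\qquad\lambda>0.
$$
Answers to this question are a basic tool in the work on the invertibility of
random matrices, for example in Rudelson and Vershynin \cite{RV08,RV09} and
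Vershynin \cite{V}.

We keep the notation of Eliseeva, G\"otze and Zaitsev \cite{EGZ}. Thus $G$ is
the distribution of $\widetilde X=X_1-X_2$, and the spread of $X$ at scale
$\tau>0$ is measured by
$$
M(\tau)=\mathbf E\min\{\widetilde X^2/\tau^2,1\}.
$$
The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and
$\dist$ is the Euclidean distance. A hat denotes a characteristic function, and
$\lceil z\rceil$ is the least integer not smaller than $z$.

Vershynin \cite{V} showed that $S_a$ is spread out when the multiples of $a$
stay away from the integer lattice. We quote his result, in the form given in
\cite{EGZ}, for comparison only.

\begin{proposition}\label{prV}
Let $\tau,p,K,L,D>0$ satisfy $Q(F,\tau)\le1-p$, $\mathbf E|X|\le K$ and
$L^2\ge1/p$. Suppose that $\|a\|=1$ and
$$
\dist(ta,\mathbf Z^n)\ge L\sqrt{\max\{0,\log(t/L)\}}\quad\text{for }0<t\le D.
$$
Then $Q(F_a,1/D)\le CL/D$, with $C=C(\tau,p,K)$.
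\end{proposition}

The main theorem of \cite{EGZ} needs no moment assumption, and it has an
absolute multiple of $M(1)^{-1/2}$ in place of $CL$. Its Diophantine condition
is expressed through the function
$$
f_L(t)=\begin{cases}t/6,&0\le t<eL,\\ L\sqrt{\log(t/L)},&t\ge eL.\end{cases}
$$
The purpose of this note is to give a simpler proof of that theorem.

\begin{theorem}\label{th}
Let $X,X_1,\ldots,X_n$ be i.i.d. random variables, let $\|a\|=1$, and let
$L,D>0$. Suppose that $L^2M(1)\ge1$ and
\begin{equation}\label{hyp}
\dist(ta,\mathbf Z^n)\ge f_L(t)\quad\text{whenever }\
\frac1{2\|a\|_\infty}\le t\le D.
\end{equation}
Then
$$
Q\Big(F_a,\frac1D\Big)\le\frac{132}{D\sqrt{M(1)}}\,.
$$
\end{theorem}

This is Theorem~1 of \cite{EGZ}, where the absolute constant is left
unspecified. We have not tried to make it small. Rescaling gives the following
statement, which contains Corollaries~2 and~3 of \cite{EGZ}.

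\begin{corollary}\label{cor}
Let $X,X_1,\ldots,X_n$ be i.i.d. random variables, let $a\ne0$, and let
$\tau,L,D>0$. Suppose that $L^2M(\tau)\ge1$ and that
$\dist(ta,\mathbf Z^n)\ge f_L(t\|a\|)$ whenever
$1/(2\|a\|_\infty)\le t\le D$. Then
$$
Q\Big(F_a,\frac\tau D\Big)\le\frac{132}{\|a\|D\sqrt{M(\tau)}}\,.
$$
\end{corollary}

Let us compare our argument with the earlier ones. The proof in \cite{EGZ}
follows Eliseeva and Zaitsev \cite{EZ13}. It splits $G$ into infinitely many
layers according to the size of $|\widetilde X|$, separates them by H\"older's
inequality with infinitely many factors, and applies Jensen's inequality in each
layer. The layer $|\widetilde X|>1$ needs a separate treatment, because it leads
to values of $t$ beyond the range of \eqref{hyp}. There the authors pass to the
concentration functions of auxiliary infinitely divisible laws, and use a
two-sided form of Ess\'een's inequality for non-negative characteristic
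functions \cite[Chapter~II, Lemma~1.5]{AZ}. The later general inequalities of
Eliseeva and Zaitsev \cite{EZ16} and of G\"otze and Zaitsev \cite{GZ} rest on
the same laws and the same two-sided bound.

The proof below needs no layers, no H\"older inequality, no auxiliary laws and
no lower bound for a concentration function. Its main point is that the function
$$
\psi(t)=\sum_{k=1}^n\sin^2(\pi a_kt)
$$
satisfies
\begin{equation}\label{two}
\psi(t)+\psi(s)\ge4\dist\big((t-s)a,\mathbf Z^n\big)^2,\qquad s,t\in\mathbf R.
\end{equation}
Taking for $s$ a minimum point of $\psi$ on an interval of length $D$, we can
use \eqref{hyp} on that interval wherever it lies. Small and large values of
$\widetilde X$ are then covered by a single computation.

Several ideas are borrowed. The use of Ess\'een's inequality \cite{E66},
symmetrization and Jensen's inequality is standard; see \cite{FS,RV08}. Our
weight $\min\{z^2,1\}$, and the exponent that goes with it, are continuous
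versions of those attached to the layers in \cite{EZ13,EGZ}, where the method is
credited to Ess\'een \cite{E68}. Averages over a general measure dominated by
$G$ appear in \cite{EZ16,GZ}, with an exponent that does not depend on $z$.
Relating two points at which a characteristic function is large to their sum or
difference is an old device; see Hal\'asz \cite{H} and Postnikova and Yudin
\cite{PY}. Friedland and Sodin \cite{FS} and Rudelson and Vershynin \cite{RV09}
apply it under Diophantine conditions, by means of the triangle inequality.

The constant in \eqref{two} matters here. The usual bound
$|\sin\pi x|\ge2\dist(x,\mathbf Z)$ and the triangle inequality give \eqref{two}
only with $2$ in place of $4$. In the case $L^2M(1)=1$, the majorant that we
integrate would then decay like $1/|t|$, and a logarithmic factor would be lost.
With the constant $4$ it decays like $1/t^2$.

\section{Proofs}

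We start with Ess\'een's inequality \cite{E66} in the form
\begin{equation}\label{ess}
Q(F_a,1/D)\le\frac{\pi^2}{2D}\int_0^D|\widehat F_a(2\pi t)|\,dt.
\end{equation}
To check the constant, recall that the Fej\'er kernel
$$
K(x)=\Big(\frac{\sin\pi Dx}{\pi Dx}\Big)^2
=\frac1D\int_{-D}^D\Big(1-\frac{|t|}D\Big)e^{2\pi itx}\,dt
$$
is at least $4/\pi^2$ for $|x|\le1/(2D)$. So
$\mathbf P\{|S_a-y|\le1/(2D)\}\le\frac{\pi^2}4\,\mathbf E\,K(S_a-y)$ for every
$y$, and \eqref{ess} follows by Fubini's theorem.
\medskip

\emph{Proof of inequality \eqref{two}.} For $x,y\in\mathbf R$, put
$\delta=\dist(x-y,\mathbf Z)\in[0,1/2]$. Then
\begin{align*}
\sin^2\pi x+\sin^2\pi y&=1-\cos\pi(x+y)\,\cos\pi(x-y)\\
&\ge1-\cos\pi\delta=2\sin^2(\pi\delta/2)\ge4\delta^2,
\end{align*}
since $\sin(\pi\delta/2)\ge\sqrt2\,\delta$ on $[0,1/2]$ by concavity. Take
$x=a_kt$, $y=a_ks$ and sum over $k$. $\square$
\medskip

\emph{Proof of Theorem \ref{th}.} If $0\le t\le1/(2\|a\|_\infty)$, then
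$\dist(ta,\mathbf Z^n)=t\ge f_L(t)$. Together with \eqref{hyp}, this gives
\begin{equation}\label{log}
2\dist(ta,\mathbf Z^n)^2\ge2f_L(|t|)^2\ge
L^2\log\Big(1+\frac{t^2}{18L^2}\Big),\qquad|t|\le D.
\end{equation}
With $u=|t|/L$, the second inequality just says that
$u^2/18\ge\log(1+u^2/18)$ for $u<e$ and that $u^2\ge1+u^2/18$ for $u\ge e$.

Let $J$ be any closed interval of length $D$, and let $s$ be a point where
$\psi$ attains its minimum on $J$. By \eqref{two} and \eqref{log},
$$
\psi(t)\ge\frac{\psi(t)+\psi(s)}2\ge
L^2\log\Big(1+\frac{(t-s)^2}{18L^2}\Big),\qquad t\in J.
$$
For $\gamma\ge L^{-2}$, Bernoulli's inequality $(1+x)^p\ge1+px$, with $x\ge0$
and $p=\gamma L^2\ge1$, therefore yields
\begin{equation}\label{key}
\int_Je^{-\gamma\psi(t)}\,dt\le
\int_{-\infty}^\infty\frac{dt}{1+\gamma(t-s)^2/18}
=\pi\sqrt{\frac{18}\gamma}\,.
\end{equation}

Now write $M=M(1)$, and define on $\mathbf R\setminus\{0\}$
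$$
\gamma(z)=\frac M{\min\{z^2,1\}},\qquad V\{dz\}=\frac{G\{dz\}}{\gamma(z)}\,.
$$
Then $\gamma(z)\ge M\ge L^{-2}$, and $V$ is a probability measure by the
definition of $M$. We have
$$
|\widehat F(2\pi t)|^2=1-2\,\mathbf E\sin^2(\pi t\widetilde X)
\le\exp\big(-2\,\mathbf E\sin^2(\pi t\widetilde X)\big).
$$
Hence independence, the equality $\psi(0)=0$ and Jensen's inequality give
\begin{equation}\label{jen}
\begin{split}
|\widehat F_a(2\pi t)|\le\exp\big(-\mathbf E\,\psi(t\widetilde X)\big)
&=\exp\Big(-\int\gamma(z)\psi(tz)\,V\{dz\}\Big)\\
&\le\int e^{-\gamma(z)\psi(tz)}\,V\{dz\}.
\end{split}
\end{equation}
For $z>0$, cover $[0,zD]$ by $\lceil z\rceil$ intervals of length $D$ and apply
\eqref{key} to each:
\begin{align*}
\int_0^De^{-\gamma(z)\psi(tz)}\,dt
&=\frac1z\int_0^{zD}e^{-\gamma(z)\psi(t)}\,dt\\
&\le\frac{\lceil z\rceil\min\{z,1\}}z\;\pi\sqrt{\frac{18}M}
\le2\pi\sqrt{\frac{18}M}\,.
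\end{align*}
The final bound also holds for $z<0$, because $\psi$ and $\gamma$ are even.
Inserting \eqref{jen} into \eqref{ess} and integrating first in $t$, we conclude
that
$$
Q(F_a,1/D)\le\frac{\pi^3\sqrt{18}}{D\sqrt M}\le\frac{132}{D\sqrt M}\,.
\qquad\square
$$
\medskip

\emph{Proof of Corollary \ref{cor}.} The variables $X_k/\tau$ and the unit
vector $a/\|a\|$ satisfy the hypotheses of Theorem~\ref{th}, with $D\|a\|$ in
place of $D$ and $M(\tau)$ in place of $M(1)$. Their weighted sum is
$S_a/(\tau\|a\|)$, and its concentration function at $1/(D\|a\|)$ equals
$Q(F_a,\tau/D)$. $\square$

\end{document}
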